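# Decoding Lifted Affine-Invariant Codes up to Half Their True Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded distance decoder of Holzbaur and Polyanskii for lifted affine-invariant codes reaches half of a lower bound on the minimum distance. We reach half of the minimum distance itself. Given a linear affine-invariant code on $\mathbb F_Q^t$ that is decodable up to half its distance in time $T$, our deterministic algorithm decodes the lift to $\mathbb F_Q^m$ in time $Q^{m+Ct}\operatorname{poly}(m)\,T$, for every $m\ge t$. This is quasi-linear in the length for every fixed base code. The constant $C$ is very large. It is absolute unless the base code is a single parity-check code and $Q$ is not prime, in which case it depends on the characteristic.

## I. Introduction

The lift of an affine-invariant code $\mathcal F\subseteq\{\mathbb F_Q^t\to\mathbb F_q\}$ consists of the functions on $\mathbb F_Q^m$ that look like a word of $\mathcal F$ on every $t$-dimensional affine subspace. Lifts include Reed–Muller (RM) codes, Euclidean geometry codes and lifted Reed–Solomon (RS) codes. If $\mathcal F$ is linear of distance $d$, then the distance of its lift satisfies [2]
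$$
(d-1)\frac{Q^m-1}{Q^t-1}+1\ \le\ d_{\mathcal L(\mathcal F)}\ \le\ dQ^{m-t}.
$$
We call the left-hand side the *designed distance*. It can be far from the truth. For example, for a $p$-ary single parity-check (SPC) base code with $t=1$, the true distance is at least $2(1-1/p)\frac{Q^m-1}{Q-1}$ [6]; see [7] for further bounds.

Holzbaur and Polyanskii [1, Theorem 1] turn a decoder for $\mathcal F$ into a decoder for the lift when $t\le m/2$. Their radius is half the designed distance if $t\mid m$ and slightly less otherwise. They use $O(Q^{2m-2t})$ or $O(Q^{2m-t})$ calls to the base decoder, according to the parity of $d$.

In Section III we show that, for $d\ge3$, the same base decoder suffices to list all codewords within distance $\frac d2\cdot\frac{Q^m-1}{Q^t-1}$ in polynomial time. For $m>t$ this exceeds half of the *upper* bound above. A slightly weaker statement holds for $d=2$. In Section IV we deduce our main result, Theorem 2: a decoder that corrects $\lfloor(d_{\mathcal L(\mathcal F)}-1)/2\rfloor$ errors with $Q^{m+Ct}\operatorname{poly}(m)$ operations and base decoder calls. Here $C$ is absolute if $d\ge 3$ or $Q$ is prime, and depends on the characteristic otherwise. No unique decoder has a larger radius. The running time also improves on [1] once $m/t$ is large, but not for small $m/t$.

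Half the true distance was known to be attainable for special families, notably RM codes [4], [5]. For lifted RS codes, Guo and Kopparty [3] list decode a fraction $1-\sqrt{1-(d-m)/q}$ of errors, which reaches half of the upper bound only if $d^2\ge4mq$. Their local decoder for general base codes with $t=1$ stays below half the designed distance. Fast decoders are also known for locally correctable codes [8] and for Tanner codes on strong expanders [9], [10]. These do not address the exact distance of a lift.

We borrow several ideas. Weighted voting goes back to Forney [11] and was used for local views in [12], [3], [1]. Decoding along subspaces through a point with a guessed value is from [13], and estimating many sums from one guessed sample is from [14]. Iterated correction is as in [15], [8]. Increasing the dimension while pruning a list is as in [16], [17]. The main new steps are a test for a symbol that keeps a margin beyond half the designed distance (Lemma 5) and an analysis of the error patterns for which this margin is small (Lemma 7).

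## II. Preliminaries

Let $\mathbb F_Q$ be an extension of $\mathbb F_q$, of characteristic $p$. We write $\operatorname{dist}$ for Hamming distance, $\operatorname{dist}_S$ for the distance on a set $S$, and $x_+=\max\{x,0\}$. A *flat* is an affine subspace.

Throughout, $\mathcal F\subseteq\{\mathbb F_Q^t\to\mathbb F_q\}$ is a nonzero $\mathbb F_q$-linear code of known distance $d\ge2$ that is invariant under the affine permutations of $\mathbb F_Q^t$. Put
$$
n=Q^m,\quad K=Q^t,\quad N=\frac nK,\quad s=\frac{n-1}{K-1}\ge N,\quad e=\Big\lfloor\frac{d-1}2\Big\rfloor .
$$
We are given a decoder $\mathfrak D'$ that corrects $e$ errors in $\mathcal F$. On every input it returns a codeword or a failure message within time $T$. It need not handle erasures.

**Definition 1** ([2]). A function on a $t$-dimensional flat $A$ is a *local codeword* if an affine bijection $\mathbb F_Q^t\to A$ turns it into a word of $\mathcal F$. For $r\ge t$, the lift $\mathcal L_r\subseteq\{\mathbb F_Q^r\to\mathbb F_q\}$ consists of the functions that restrict to local codewords on all such flats. Its relative distance is denoted by $\delta_r$, and $\mathcal L(\mathcal F)=\mathcal L_m$.

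Let $\operatorname{Deg}(\mathcal F)$ be the set of exponent vectors that occur in the reduced polynomials of the words of $\mathcal F$. Note that $\mathcal L_{r+1}$ is itself a lift of $\mathcal L_r$.

**Lemma 1** ([2, Lemmas 5.7 and A.7, Propositions 2.2 and 2.8]).

1. $d/K=\delta_t\ge\delta_{t+1}\ge\dots\ge1/K$.
2. $\mathbf u\in\operatorname{Deg}(\mathcal F)$ if and only if $\operatorname{Tr}_{\mathbb F_Q/\mathbb F_q}(\lambda\mathbf y^{\mathbf u})\in\mathcal F$ for all $\lambda\in\mathbb F_Q$.
3. A function lies in $\mathcal L_r$ if and only if each of its monomials $x_1^{a_1}\cdots x_r^{a_r}$ has the following property. Whenever $M_i$ is a monomial of $(1+y_1+\dots+y_t)^{a_i}\in\mathbb F_p[\mathbf y]$ for each $i$, the product $M_1\cdots M_r$, reduced modulo all $y_j^Q-y_j$, has its exponent in $\operatorname{Deg}(\mathcal F)$.

**Lemma 2.** Membership in $\mathcal L_r$ can be decided in time $Q^r\operatorname{poly}(r,K)\,T$.

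*Proof.* The decoder $\mathfrak D'$ decides membership in $\mathcal F$, so part 2 yields $\operatorname{Deg}(\mathcal F)$. Interpolate the input one variable at a time. For each of its monomials, compute the set of possible reduced products $M_1\cdots M_i$ for $i=1,\dots,r$ in turn. Each such set has at most $K$ elements. Now apply part 3. ∎

For $t<m$, identify $\mathbb F_Q^m$ with the field $\mathbb F_n$ and fix a $t$-dimensional $\mathbb F_Q$-subspace $V$. The flats $a+\gamma V$ with $\gamma\ne0$ are called *blocks*. There are fewer than $n^2$ of them. We write $\mathbb E_A$ for the average over uniform $(a,\gamma)$, and $\mathbb E_{A\ni z}$ for the average over $A=z+\gamma V$ with uniform $\gamma$.

The cosets of each $\gamma V$ partition the space. Hence, for every real function $F$,
$$
\sum_z\mathbb E_{A\ni z}F(z,A)=N\,\mathbb E_A\sum_{z\in A}F(z,A).\tag{1}
$$
For $b\ne z$, we have $z-b\in\gamma V$ exactly when $\gamma=(z-b)/v$ with $v\in V\setminus\{0\}$. So a random block through $z$ contains $b$ with probability $1/s$. With $A_v(b,z)=b+\frac{z-b}{v}V$ and $v$ uniform in $V\setminus\{0\}$, we also get
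$$
\mathbb E_vF(A_v(b,z))=s\,\mathbb E_{A\ni b}[\mathbf 1\{z\in A\}F(A)]=s\,\mathbb E_{A\ni z}[\mathbf 1\{b\in A\}F(A)].\tag{2}
$$

**Lemma 3.** Let $\kappa=1-1/s\ge1/2$. If $u:\mathbb F_Q^m\to\mathbb R$ has sum zero and $u(A)=\sum_{b\in A}u(b)$, then
$$
\mathbb E_{A\ni z}u(A)=\kappa u(z),\qquad \mathbb E_Au(A)^2=\kappa\|u\|_2^2/N.\tag{3}
$$
For every real function $\phi$ on blocks,
$$
\sum_z(\mathbb E_{A\ni z}\phi-\mathbb E_A\phi)^2\le\kappa N\operatorname{Var}\phi.\tag{4}
$$

*Proof.* We have $\mathbb E_{A\ni z}u(A)=u(z)-u(z)/s$. Multiplying by $u(z)$ and applying (1) gives the second identity. For (4), take $u(z)=\mathbb E_{A\ni z}\phi-\mathbb E_A\phi$, which has sum zero by (1). By (1), (3) and the Cauchy–Schwarz inequality,
$$
\|u\|_2^2=N\,\mathbb E_A[(\phi-\mathbb E_A\phi)u(A)]\le\sqrt{\kappa N\operatorname{Var}\phi}\;\|u\|_2 .\qquad∎
$$

## III. Decoding Beyond Half the Designed Distance

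In this section $t<m$. From a received word we build a short list of words, one of which has $\Omega(s)$ fewer errors. After a bounded number of such steps, weighted voting removes the remaining errors.

Let $g$ be a word and $f\in\mathcal L_m$. Put
$$
E=\{z:g(z)\ne f(z)\},\qquad w=|E|,\qquad \mu=w/N .
$$
For a block $A$ and a point $z\in A$, let $k=|E\cap A|$ and $k'=|(E\cap A)\setminus\{z\}|$. Then $\mathbb E_Ak=\mu$, and (3) with $u=\mathbf 1_E-w/n$ gives $\operatorname{Var}k\le\mu$. Moreover,
$$
\mathbb E_{A\ni z}k'\le w/s\quad\text{for every }z.\tag{5}
$$

**Definition 2.** For $z\in A$ and $\alpha\in\mathbb F_q$, the *proposal* of $(A,z,\alpha)$ is the local codeword $c$ on $A$ with $c(z)=\alpha$ and $\operatorname{dist}_{A\setminus\{z\}}(c,g)\le e$, if one exists. Its *cost* is $j=\operatorname{dist}_{A\setminus\{z\}}(c,g)$.

The proposal is unique and is found by one call to $\mathfrak D'$. If $\alpha=f(z)$ and $k'\le e$, it equals $f|_A$ and has cost $k'$. In averages of quantities that involve a proposal, blocks without one contribute zero.

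We begin with a version of the decoder of [1] that uses blocks in place of a spread.

**Lemma 4.** If $w<(d-1)s/2$, then $f$ can be computed from $g$ in time $n^{O(1)}T$.

*Proof.* At a point $z$, give $\alpha$ the vote $\mathbb E_{A\ni z}(d-1-2j)_+$, where $j$ is the cost of the proposal of $(A,z,\alpha)$. The vote of $f(z)$ is at least $\mathbb E_{A\ni z}(d-1-2k')_+$. For $\alpha\ne f(z)$ we have $j+k'\ge d-1$, so its vote is at most $\mathbb E_{A\ni z}(2k'-d+1)_+$. By (5), the difference is at least $d-1-2w/s>0$. ∎

Beyond this radius, we would like to compare the proposals with $f$ rather than with $g$.

**Definition 3.** For a word $x$, let
$$
\Phi_{z,\alpha}(x)=\mathbb E_{A\ni z}\Big[\min\{1,\tfrac d2-j\}\cdot\big(\operatorname{dist}_{A\setminus\{z\}}(x,c)-d+1\big)\Big],
$$
where $c$ is the proposal of $(A,z,\alpha)$ and $j$ is its cost. Further, let $\pi_z=\Pr_{A\ni z}[k'\le e]$.

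**Lemma 5.** If $\alpha\ne f(z)$, then $\Phi_{z,\alpha}(f)\ge0$. On the other hand,
$$
\Phi_{z,f(z)}(f)\le\frac ws-\frac d2-\Big(\frac d2-1\Big)\pi_z .
$$

*Proof.* If $\alpha\ne f(z)$, then $c$ and $f|_A$ differ in at least $d-1$ points besides $z$. This gives the first claim.

Let $\alpha=f(z)$. By (5), it suffices to show that each block contributes at most
$$
k'-d/2-(d/2-1)\mathbf 1\{k'\le e\}.
$$
The weight $\min\{1,d/2-j\}$ equals $1$ if $j\le d/2-1$, and equals $1/2$ if $j=(d-1)/2$.

If $k'\le e$, then $c=f|_A$ and $j=k'$. The contribution is $-(d-1)$, or it is $-(d-1)/2$ with $k'=(d-1)/2$. In both cases it is at most $k'-d+1$.

If $k'>e$, then $k'\ge d/2$, which settles blocks without a proposal. For weight $1$, the contribution is at most $k'+j-d+1\le k'-d/2$. For weight $1/2$, the number $d$ is odd and $k'\ge(d+1)/2$. The contribution is then at most $\frac12(k'-d/2+1/2)\le k'-d/2$. ∎

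Although $f$ is unknown, a constant number of guessed errors determines most of the values $\Phi_{z,\alpha}(f)$ approximately.

**Lemma 6.** Fix a rational $\theta\in(0,1)$ and let $0<w\le ds/2$. Let $h$ be a word with $\operatorname{dist}(h,g)\le w/\theta$. Suppose that at least $\theta w$ points $z\in E$ satisfy both $h(z)=f(z)$ and $\Phi_{z,f(z)}(f)\le-\theta d$. Then from $g$ and $h$ one can compute, in time $n^{O(\theta^{-4})}T$, a list of $n^{O(\theta^{-4})}$ words that contains some $g'$ with $\operatorname{dist}(g',f)\le(1-\theta/2)w$.

*Proof.* The function $\Phi_{z,h(z)}(x)$ is a constant plus a sum over $b\ne z$ of functions of $x(b)$ with values in $[0,1/s]$. Therefore
$$
\Phi_{z,h(z)}(f)=\Phi_{z,h(z)}(g)+\sum_{b\in E}\chi_z(b,f(b)),
$$
where $|\chi_z|\le1/s$ and $\chi_z$ is computable from $g$ and $h$.

Let $R=\lceil2\theta^{-4}\rceil$. Draw $b_1,\dots,b_R$ independently and uniformly from $E$, and put
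$$
\widehat\Phi_z=\Phi_{z,h(z)}(g)+\frac wR\sum_{i=1}^R\chi_z(b_i,f(b_i)).
$$
This estimate has mean $\Phi_{z,h(z)}(f)$ and variance at most $d^2/(4R)$. Call a point $z$ with $h(z)\ne g(z)$ *misjudged* if the estimate is off by at least $\theta d/2$. By Chebyshev's inequality, this has probability at most $1/(R\theta^2)$. So some sample misjudges at most $w/(R\theta^3)\le\theta w/2$ points.

For this sample, let $g'(z)=h(z)$ if $\widehat\Phi_z<-\theta d/2$, and $g'(z)=g(z)$ otherwise. Outside the misjudged points, Lemma 5 shows that no new error arises, and all points from the hypothesis are repaired. Hence $\operatorname{dist}(g',f)\le w-\theta w+\theta w/2$.

The algorithm tries all possibilities for $w$ and for the $R$ pairs $(b_i,f(b_i))$. ∎

**Definition 4.** Let $b\in\mathbb F_Q^m$, $\beta\in\mathbb F_q$, $v\in V\setminus\{0\}$ and $\tau\in\{0,\dots,e\}$. The *seeded word* $h=h_{b,\beta,v,\tau}$ is defined as follows. If $z\ne b$ and $(A_v(b,z),b,\beta)$ has a proposal $c$ of cost at most $\tau$, then $h(z)=c(z)$. At all other points, $h(z)=g(z)$.

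**Lemma 7.** There is an absolute constant $c_0>0$ with the following property. If $d\ge3$ and $(d-1)s/2\le w\le ds/2$, then from $g$ one can compute, in time $n^{O(1)}T$, a list of $n^{O(1)}$ words that contains some $g'$ with $\operatorname{dist}(g',f)\le w-c_0s$.

*Proof.* Let $\mathbb E^*$ and $\Pr^*$ refer to a uniform point of $E$ together with a random block through it. By (1), $\mathbb E^*F(A)=\mathbb E_A[kF(A)]/\mu$, and given the block, the point is uniform in $E\cap A$. Put
$$
\pi=\Pr{}^*[k'\le e],\qquad\Delta=\mathbb E^*(d/2-k')_+ .
$$
Since $\mathbb E^*k'\le d/2$, we have
$$
\mathbb E^*(k'-d/2)_+\le\Delta,\qquad\mathbb E^*|k'-d/2|\le2\Delta.\tag{6}
$$
Note also that $w\ge s$ and $\mu\ge w/s\ge d/3$.

Set $c_1=10^{-3}$, $c_2=c_1/144$, $c_3=c_1c_2$ and $c_0=c_3/32$. We give a list for each of three cases. The algorithm returns their union.

**Case 1: $\pi\ge c_3$.** We show that some seeded word satisfies the hypotheses of Lemma 6 with $\theta=c_3/16$.

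Let $G=\{z\in E:\pi_z\ge c_3/2\}$. Then $\sum_{z\in G}\pi_z\ge c_3w/2$. As $d/2-1\ge d/6$, Lemma 5 gives $\Phi_{z,f(z)}(f)\le-\theta d$ for all $z\in G$.

With probability $1/2$ draw $b$ uniformly from $\mathbb F_Q^m$, and otherwise draw it uniformly from $E$. Draw $v$ uniformly and let $h=h_{b,f(b),v,e}$. For $z\in E$, equation (2) gives
$$
\Pr[h(z)=f(z)]\ge s\,\mathbb E_{A\ni z}\sum_{b\in A\setminus\{z\}}\Pr[b]\cdot\mathbf 1\{|(E\cap A)\setminus\{b\}|\le e\}.
$$
If $k'<e$, all $K-1$ points $b$ count, and $s$ times the inner sum is at least $s(K-1)/(2n)\ge1/4$. If $k'=e$, the $e$ errors other than $z$ count, and we get at least $se/(2w)\ge e/d\ge1/4$. Thus $\Pr[h(z)=f(z)]\ge\pi_z/4$.

Let $X=|\{z\in G:h(z)=f(z)\}|$ and $Y=\operatorname{dist}(h,g)$. We have shown that $\mathbb EX\ge2\theta w$. Proposals have cost at most $e$, so (2) gives $\mathbb EY\le es\le w$. Hence some $h$ has $X-\theta Y\ge\theta w$. For this $h$ we have $X\ge\theta w$ and $Y\le X/\theta\le w/\theta$. Applying Lemma 6 to all seeded words therefore removes at least $\theta w/2\ge c_0s$ errors.

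**Case 2: $\pi<c_3$ and $\Delta>c_1$.** We show that some seeded word already has few enough errors.

From $\Delta\le\pi d/2$ we get $c_2d>2$. Draw $b\in E$ and $v$ uniformly. Independently, draw $\tau\in\{0,\dots,e-1\}$ so that the numbers $\lambda_j=\Pr[\tau\ge j]$ satisfy
$$
\lambda_j=\min\{1,\ c_2(d/2-j)/j\}\qquad(1\le j\le e-1).
$$
This is possible because the right-hand side is nonincreasing in $j$. Note that $\lambda_e=0$.

If $(A,b,f(b))$ has a proposal $c$ of cost $j$, let $\Gamma=k'-\operatorname{dist}_{A\setminus\{b\}}(c,f)$, where $k'$ refers to the point $b$. This is the net number of errors that $c$ repairs outside $b$. For $h=h_{b,f(b),v,\tau}$, equation (2) gives
$$
\mathbb E[w-\operatorname{dist}(h,f)]=s\,\mathbb E^*[\lambda_j\Gamma].\tag{7}
$$

First consider pairs $(b,A)$ with $k'\le e$. Here $\Gamma=j=k'\ge0$, and $\lambda_j\Gamma=c_2(d/2-k')$ whenever $c_2d/2\le k'\le e-1$. We bound the share of $\Delta$ that comes from the other values of $k'$.

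- The value $k'=e$ contributes at most $\pi\le c_1/8$.
- If $k'<c_2d/2$, then $k<c_2d\le\mu/2$. By Chebyshev's inequality, $\Pr_A[k\le\mu/2]\le4/\mu$. So these values contribute at most $\frac d2\cdot\frac{c_2d}{\mu}\cdot\frac4\mu\le18c_2=c_1/8$.

Hence the pairs with $k'\le e$ contribute at least $c_2(\Delta-c_1/4)$ to $\mathbb E^*[\lambda_j\Gamma]$.

Now fix a block with $k-1>e$, and call $b\in E\cap A$ *harmful* if $\lambda_j\Gamma<0$. For harmful $b$ we have $1\le j\le e-1$. The proposal $c$ differs from $f|_A$ and agrees with it at $b$, so $j+k'\ge d$. As $\Gamma\ge-j$, it follows that
$$
\lambda_j\Gamma\ge-c_2(d/2-j)\ge-c_2(k'-d/2).
$$

At most half of the points of $E\cap A$ are harmful. Indeed, $\operatorname{dist}_A(c,g)=j+1\le e$, so $c$ is the same local codeword for all harmful $b$. All of them lie in $U=\{a\in E\cap A:c(a)=f(a)\}$. Of the $j$ changes that $c$ makes outside $b$, exactly $|U|-1$ are repairs. Thus $0>\Gamma\ge2(|U|-1)-j$, which gives $2|U|\le j+1<k$.

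By (6), the pairs with $k'>e$ therefore contribute at least $-c_2\Delta/2$. Altogether, (7) is at least $sc_2(\Delta/2-c_1/4)\ge c_3s/4\ge c_0s$.

**Case 3: $\Delta\le c_1$.** By (6), $d$ is even, so $d\ge4$. Moreover, $\Pr^*[k\ne D]\le2\Delta$, where $D=d/2+1\le3d/4$. We first locate $E$ approximately.

Let $\phi(A)=0$ if $g|_A$ is within distance $d/8$ of a local codeword, and $\phi(A)=D$ otherwise. This function is computable with $\mathfrak D'$. Every block satisfies $(k-\phi)^2\le7k|k-D|$, for the following reasons.

- If $k\le d/8$, then $\phi=0$ and $k\le D-k$.
- If $k>d/8$ and $\phi=0$, the nearby local codeword is not $f|_A$. So $k\ge7d/8\ge7D/6$, and $k\le7(k-D)$.
- If $\phi=D$, then $k>d/8\ge D/6$, and $|k-D|\le5k$.

By (6), it follows that $\mathbb E_A(k-\phi)^2\le14\mu\Delta$.

Put $\zeta(z)=\mathbb E_{A\ni z}\phi$ and $y(z)=w/n+(\zeta(z)-\mathbb E_A\phi)/\kappa$. By (3), the same expression with $k$ in place of $\phi$ equals $\mathbf 1_E(z)$. Applying (4) to $\phi-k$ gives
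$$
\|y-\mathbf 1_E\|_2^2\le14\mu\Delta N/\kappa\le28\Delta w .
$$
Hence $S=\{z:y(z)\ge1/2\}$ satisfies $|S\triangle E|\le112\Delta w$. The set $S$ is one of the at most $n+1$ superlevel sets of $\zeta$, and the algorithm tries them all.

For every block, list the local codewords within distance $D=e+2$ of $g|_A$. This is done by changing at most two symbols in all possible ways and calling $\mathfrak D'$. If the list is nonempty, select a member whose set $E'$ of disagreements with $g$ minimizes $|E'\triangle(S\cap A)|$. For $z\in S$, let $g'(z)$ be a most likely value at $z$ of the word selected on a random block through $z$. For $z\notin S$, let $g'(z)=g(z)$.

Suppose that $k=D$. Then $f|_A$ is listed. Every other listed word has $|E'\cup(E\cap A)|\ge d$, and so $|E'\triangle(E\cap A)|\ge2d-2D=d-2$. Thus $f|_A$ is selected if in addition $|(S\triangle E)\cap A|<d/2-1$. We have
$$
\mathbb E^*|(S\triangle E)\cap A|\le|S\triangle E|\Big(\frac1w+\frac1s\Big)\le112\Delta\Big(\frac d2+1\Big)\le336\Delta\Big(\frac d2-1\Big).
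$$
By Markov's inequality, $f|_A$ fails to be selected with $\Pr^*$-probability at most $338\Delta$. So at most $676\Delta w$ points of $E$ see a failure on at least half of their blocks. Every error of $g'$ is such a point or lies in $S\triangle E$. Therefore $\operatorname{dist}(g',f)\le788\Delta w\le w-w/5\le w-c_0s$. ∎

**Lemma 8.** Let $d=2$, fix a rational $\varepsilon\in(0,1)$, and suppose that $s/2\le w\le(1-\varepsilon)N$. Then from $g$ one can compute, in time $n^{\operatorname{poly}(1/\varepsilon)}T$, a list of $n^{\operatorname{poly}(1/\varepsilon)}$ words that contains some $g'$ with $\operatorname{dist}(g',f)\le w-\varepsilon^4s/8$.

*Proof.* Here $e=0$ and $w/s\le\mu\le1-\varepsilon$. By (5) and Lemma 5, every point $z$ has $\pi_z\ge\varepsilon$ and $\Phi_{z,f(z)}(f)\le-\varepsilon$.

Let $\phi(A)=1$ if $g|_A$ is not a local codeword, and $\phi(A)=0$ otherwise. Then $k=0$ implies $\phi=0$, and $k=1$ implies $\phi=1$. With $\mathbb E^*$ as before, we get $\mathbb E^*\phi\ge\varepsilon$ and $\mathbb E_A\phi\le\mathbb E_A[k\phi]=\mu\,\mathbb E^*\phi$. Hence $\mathbb E^*\phi-\mathbb E_A\phi\ge\varepsilon^2$. The computable set
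$$
S=\{z:\mathbb E_{A\ni z}\phi-\mathbb E_A\phi\ge\varepsilon^2/2\}
$$
therefore contains at least $\varepsilon^2w/2$ points of $E$. By (4) and $\operatorname{Var}\phi\le1/4$, we have $|S|\le N/\varepsilon^4\le2w/\varepsilon^4$.

For given $z\in A$, at most one value $\alpha$ has a proposal. So at most $1/\varepsilon$ values have a proposal on at least an $\varepsilon$-fraction of the blocks through $z$, and $f(z)$ is among them. Let $h_i(z)$ be the $i$th such value if $z\in S$ and this value exists, and let $h_i(z)=g(z)$ otherwise. Some $h_i$ agrees with $f$ on at least $\varepsilon^3w/2$ points of $E$. Apply Lemma 6 with $\theta=\varepsilon^4/2$ to each $h_i$. ∎

**Theorem 1.** Let $\mathcal F$ and $\mathfrak D'$ be as in Section II and let $t<m$. Given any word, a deterministic algorithm lists all codewords of $\mathcal L_m$ within distance

1. $\dfrac d2\cdot\dfrac{Q^m-1}{Q^t-1}$ in time $n^{O(1)}T$, with an absolute exponent, if $d\ge3$;
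2. $(1-\varepsilon)Q^{m-t}$ in time $n^{\operatorname{poly}(1/\varepsilon)}T$, for any fixed $\varepsilon\in(0,1)$, if $d=2$.

*Proof.* Let $d\ge3$. Start with the set $\{g\}$. In each of $\lfloor1/(2c_0)\rfloor+1$ rounds, apply Lemma 7 to every word in the set and add the results to it. The number of rounds is an absolute constant, so the set keeps polynomial size.

Let $f$ be a codeword within distance $ds/2$ of $g$. The distance from $f$ to the set drops by at least $c_0s$ in each round until it is below $(d-1)s/2$. So Lemma 4 recovers $f$ from some word of the final set. We apply it to all of them and keep the outputs that are close enough to $g$ and pass the test of Lemma 2.

For $d=2$ we may take $\varepsilon$ rational, and we use $\lfloor4/\varepsilon^4\rfloor+1$ rounds of Lemma 8 instead. ∎

## IV. Fast Decoding up to Half the Minimum Distance

We now use Theorem 1 only on flats of dimension at most $16t$, and extend the result one dimension at a time. The three lemmas needed are proved after the theorem.

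**Theorem 2.** Let $1\le t\le m$. Let $\mathcal F\subseteq\{\mathbb F_Q^t\to\mathbb F_q\}$ be a linear affine-invariant code of distance $d\ge2$, with a decoder that corrects $\lfloor(d-1)/2\rfloor$ errors in time $T$. Then a deterministic decoder corrects
$$
\Big\lfloor\frac{d_{\mathcal L(\mathcal F)}-1}2\Big\rfloor
$$
errors in $\mathcal L(\mathcal F)\subseteq\{\mathbb F_Q^m\to\mathbb F_q\}$ in time $Q^{m+Ct}\operatorname{poly}(m)\,T$. The constant $C$ is absolute if $d\ge3$ or $Q$ is prime. Otherwise it depends only on the characteristic $p$. The decoder does not need to know $d_{\mathcal L(\mathcal F)}$.

*Proof.* Here and in the lemmas below, put
$$
r_0=16t,\qquad\eta=\frac1{20K^2},\qquad\rho_0=\frac{\delta_m}2\ge\frac1{2K}.
$$
If $m=t$, use $\mathfrak D'$. If $t<m\le r_0$, return the closest word in the list of Lemma 9. So let $m>r_0$, and let $f\in\mathcal L_m$ have relative distance $\rho<\rho_0$ from the input $g$.

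*The algorithm.* For each subspace $W$ in the family $\mathcal W_m$ of Lemma 10, fix a chain $W=U_{r_0}\subset\dots\subset U_m=\mathbb F_Q^m$ with $\dim U_r=r$. On each coset of each $U_r$ we store at most $4K$ words of $\mathcal L_r$, chosen from the following candidates.

- On a coset of $U_{r_0}$, the candidates are given by Lemma 9.
- On a coset $B$ of $U_{r+1}$, go through the $Q$ cosets $H\subset B$ of $U_r$ and the words stored on them. Overwrite $g|_B$ on $H$ by the stored word and run the algorithm of Lemma 11. The result is a candidate if it passes the test of Lemma 2.

In both cases, store the $4K$ distinct candidates closest to $g$ on the coset, or all of them if there are fewer. In addition, run the algorithm of Lemma 11 on $g$ itself and test the result by Lemma 2. Return the word of $\mathcal L_m$ closest to $g$ among all those found.

*Correctness.* It suffices to show that $f$ is found, since it is the unique closest codeword. If $\rho\le\rho_0-\eta$, the direct run of Lemma 11 finds it. Assume that $\rho>\rho_0-\eta$.

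For $r\le m$, fewer than $4K$ words of $\mathcal L_r$ lie within relative distance $\rho_0+\eta$ of a given word. Suppose that there were $L=4K$ of them. The union of any two of their error sets has density at least $\delta_r\ge2\rho_0$. So each error set has density at least $\rho_0-\eta$, and any two meet in density at most $2\eta$. The union of all of them would then have density at least
$$
L(\rho_0-\eta)-L(L-1)\eta=L\rho_0-L^2\eta\ge2-\tfrac45>1,
$$
which is impossible.

Write $\rho_B$ for the density of errors in a flat $B$. By Lemma 10, some $W\in\mathcal W_m$ satisfies $\mathbb E_x(\rho_{x+W}-\rho)^2\le\eta^2/4$. For uniform $x$, the sequence $\rho_{x+U_m},\dots,\rho_{x+U_{r_0}}$ is a martingale starting at $\rho$. By Kolmogorov's maximal inequality, it stays within $\eta$ of $\rho$ with probability at least $3/4$. So there are nested cosets $B_r=x+U_r$ with
$$
\rho_0-2\eta\le\rho_{B_r}\le\rho_0+\eta\qquad(r_0\le r\le m).
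$$

We show by induction that $f|_{B_r}$ is stored. By the bound on the list size, it is enough that it is a candidate. For $r=r_0$ this follows from Lemma 9 and $\delta_{r_0}/2\ge\rho_0$. If $f|_{B_r}$ is stored, overwriting with it leaves an error density in $B_{r+1}$ of at most
$$
\rho_0+\eta-\frac{\rho_0-2\eta}Q\le\rho_0-\eta,
$$
because $(2Q+2)\eta\le3K\eta\le\rho_0$. Lemma 11 then returns $f|_{B_{r+1}}$. For $r=m$ we obtain $f$.

*Running time.* There are $m^2K^{O(1)}$ choices of $W$ and at most $m$ levels. Level $r$ has $Q^{m-r}$ cosets. By Lemmas 2, 9 and 11, each coset costs $Q^rK^{O(C')}\operatorname{poly}(m)\,T$, where $C'$ is the constant of Lemma 9. ∎

**Lemma 9.** For $r>t$, all words of $\mathcal L_r$ within relative distance $\delta_r/2+1/(4K^2)$ of a given word can be listed deterministically in time $Q^{C'r}T$. The constant $C'\ge1$ is absolute if $d\ge3$ or $Q=p$, and depends only on $p$ otherwise.

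*Proof.* If $d\ge3$, the relative radius in Theorem 1 exceeds $d/(2K)\ge\delta_r/2$ by
$$
\frac d2\cdot\frac{1-K/Q^r}{K(K-1)}\ge\frac1{4K^2}.
$$

Let $d=2$. Then $\mathcal F$ is the SPC code. This is clear for $K=2$. For $K\ge3$, the affine group is doubly transitive, so a word of weight two can be moved to any ordered pair of points. Subtracting its copies on $(a,b)$ and $(a,b')$ gives a nonzero multiple of $\mathbf 1_{\{b\}}-\mathbf 1_{\{b'\}}$. These words span the SPC code, and $\mathcal F$ is not the whole space.

Suppose that $Q=p$. Then $\mathcal F$ consists of the polynomials of degree at most $t(p-1)-1$. A function on $\mathbb F_p^r$ obeys this degree bound if and only if all its restrictions to $t$-dimensional flats do [18]. So $\mathcal L_r$ is an RM code with $\delta_r=2/K$. By [4], RM codes can be list decoded in polynomial time from any fraction of errors below $1-\sqrt{1-\delta_r}$. This bound exceeds $\delta_r/2+1/(2K^2)$.

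Suppose that $Q\ge p^2$. By [19, Corollary 4.15], there is a nonzero $\mathbb F_p$-valued function on the projective plane $\mathrm{PG}(2,Q)$ that sums to zero on every line and has weight at most
$$
2Q-\frac{Q-p}{p-1}\le2Q-\frac Qp .
$$
No line meets its support in exactly one point. Hence one of the $Q+1$ lines through a point outside the support misses the support. Take this line as the line at infinity, and extend the resulting function on $\mathbb F_Q^2$ by zero to $\mathbb F_Q^{t+1}$. A hyperplane meets the plane $\mathbb F_Q^2$ in nothing, a line or the whole plane, so the extension lies in $\mathcal L_{t+1}$.

It follows that $\delta_r/2\le\delta_{t+1}/2\le(1-\frac1{2p})/K$. Theorem 1 with $\varepsilon=1/(4p)$ exceeds this radius by $1/(4pK)\ge1/(4K^2)$. ∎

**Lemma 10.** For $r\ge r_0$, one can construct in time $\operatorname{poly}(r,K)$ a family $\mathcal W_r$ of $r^2K^{O(1)}$ subspaces of $\mathbb F_Q^r$, each of dimension $r_0$, with the following property. If a set has density $\rho$ in $\mathbb F_Q^r$ and density $\rho_{x+W}$ in $x+W$, then
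$$
\mathbb E_{W\in\mathcal W_r}\mathbb E_x(\rho_{x+W}-\rho)^2\le\eta^2\rho/4 .
$$

*Proof.* Let $l$ be the least integer with $l\ge r_0$ and $Q^l\ge8r/\eta^2$, or let $l=r$ if that is smaller. Put $a=\lceil r/l\rceil$ and fix an $r_0$-dimensional $\mathbb F_Q$-subspace $V_0\subseteq\mathbb F_{Q^l}$. For $\xi\in\mathbb F_{Q^l}$ and $\gamma\in\mathbb F_{Q^l}^*$, take
$$
\{(y,\xi y,\dots,\xi^{a-1}y):y\in\gamma V_0\}
$$
and keep the first $r$ coordinates over $\mathbb F_Q$. The result has dimension $r_0$, since $y$ is retained. These subspaces, counted with multiplicity, form $\mathcal W_r$.

A nonzero linear form on $\mathbb F_Q^r$ restricts to $y\mapsto\operatorname{Tr}_{\mathbb F_{Q^l}/\mathbb F_Q}(P(\xi)y)$, where $P$ is a nonzero polynomial of degree less than $a$. We have $P(\xi)=0$ with probability at most $(a-1)/Q^l\le\eta^2/8$. Otherwise $P(\xi)\gamma$ is uniform in $\mathbb F_{Q^l}^*$, and it is orthogonal to $V_0$ with probability at most $Q^{-r_0}=K^{-16}\le\eta^2/8$.

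So each nontrivial additive character of $\mathbb F_Q^r$ is trivial on $W$ with probability at most $\eta^2/4$. Averaging over the cosets of $W$ keeps exactly the characters that are trivial on $W$. The claim follows from Parseval's identity. ∎

**Lemma 11.** For $r_0\le r\le m$, a fraction $\rho_0-\eta$ of errors in $\mathcal L_r$ can be corrected deterministically in time $Q^rK^{O(C')}\operatorname{poly}(r)\,T$, without knowledge of $\rho_0$.

*Proof.* For each $W\in\mathcal W_r$, decode every coset of $W$ to the closest word in the list of Lemma 9, leaving it unchanged if the list is empty. Then replace each symbol by its most frequent decoded value over all $W$.

Let the current error density be $\rho\le\rho_0-\eta$. A coset with error density below $\rho_0\le\delta_{r_0}/2$ is decoded correctly. By Lemma 10 and Chebyshev's inequality, a random coset fails with probability at most $\rho/4$. A symbol is wrong after the round only if at least half of its cosets fail, so the new error density is at most $\rho/2$. After $\lceil r\log_2Q\rceil+1$ rounds no error remains. ∎

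**Remark.** Two limitations remain.

1. The exponent produced by Lemmas 6 and 7 is far too large for practical use. We have not tried to optimize it.
2. For SPC base codes with $Q$ not prime and $p$ unbounded, we do not obtain polynomial time at the exact radius. Since $d_{\mathcal L(\mathcal F)}\le2Q^{m-t}$ in this case, Theorem 1 still reaches a $(1-\varepsilon)$-fraction of that radius in polynomial time, for every fixed $\varepsilon>0$.

## References

[1] L. Holzbaur and N. Polyanskii, "Decoding of lifted affine-invariant codes," arXiv:2010.10433, 2020.

[2] A. Guo, S. Kopparty, and M. Sudan, "New affine-invariant codes from lifting," in *Proc. ITCS*, 2013. Full version: arXiv:1208.5413.

[3] A. Guo and S. Kopparty, "List-decoding algorithms for lifted codes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] R. Pellikaan and X.-W. Wu, "List decoding of $q$-ary Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

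[5] J. Y. Kim and S. Kopparty, "Decoding Reed–Muller codes over product sets," *Theory of Computing*, vol. 13, 2017.

[6] B. Bagchi and S. P. Inamdar, "Projective geometric codes," *J. Combin. Theory Ser. A*, vol. 99, 2002.

[7] S. Adriaensen, "Even sets and dual projective geometric codes: A tale of cylinders," arXiv:2601.12451, 2026.

[8] J. Cook and D. Moshkovitz, "Time and space efficient deterministic decoders," ECCC TR24-110, 2024.

[9] S. Srivastava and M. Tulsiani, "List decoding expander-based codes up to capacity in near-linear time," arXiv:2504.20333, 2025.

[10] F. G. Jeronimo and A. Singh, "List decoding expander-based codes via fast approximation of expanding CSPs: I," arXiv:2509.05203, 2025.

[11] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[12] A. Ben-Aroya, K. Efremenko, and A. Ta-Shma, "Local list decoding with a constant number of queries," in *Proc. FOCS*, 2010.

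[13] M. Sudan, L. Trevisan, and S. Vadhan, "Pseudorandom generators without the XOR lemma," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[14] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[16] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: The highly noisy case," *SIAM J. Discrete Math.*, vol. 13, 2000.

[17] S. Kopparty, N. Resch, N. Ron-Zewi, S. Saraf, and S. Silas, "On list recovery of high-rate tensor codes," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[18] T. Kaufman and D. Ron, "Testing polynomials over general fields," *SIAM J. Comput.*, vol. 36, 2006.

[19] M. Lavrauw, L. Storme, and G. Van de Voorde, "Linear codes from projective spaces," in *Error-Correcting Codes, Finite Geometries and Cryptography*, Contemp. Math., vol. 523, 2010.
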